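# Nonparametric Identification of Peer Effects using Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study models in which an outcome is an unknown function of an individual's unobserved type, her peers' unobserved types and an unobserved group effect, plus an independent shock. Types and group effects are scalar and may have any joint density. The function is symmetric in peers, invertible and real analytic. We consider two-period panels with groups of a common size, in which every group retains a member and some group retains all of its members. With additive group effects, the model is identified up to a relabelling of the unobservables if and only if someone moves between two groups that do not exchange members solely with each other. This condition also identifies the distribution of outcomes under every reassignment within those groups' connected component. With nonadditive group effects, the condition yields the same conclusions unless the group effect acts only by transforming each member's type. In that case the function is identified in terms of the transformed types.

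**Key words:** Peer effects, panel data, nonparametric identification, mobility, sorting

## 1. Introduction

This paper shows that mobility can identify the functional form of peer effects that operate through unobserved heterogeneity, and determines which two-period mobility patterns do so. Miraldo, Propper and Rose (2021) ask which patterns identify the coefficient of a linear model with individual and correlated effects. They conclude by suggesting that individuals be moved to exploit peer effects. In a linear-in-means model with equal group sizes, however, every assignment yields the same total outcome. Evaluating such a policy requires knowing who benefits from whom.

We therefore let the outcome be an unknown function of the individual's type, her peers' types and the group effect. None of these arguments is observed, and their joint density is unrestricted. A group of $n$ members has $n$ outcomes and $n+1$ unobservables, so even without noise we cannot tell good workers in a bad group from bad workers in a good one. In the linear model this ambiguity is a harmless normalization. In a nonlinear model it means that we do not know where the unknown function is being evaluated.

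We resolve the ambiguity in three steps. First, the response of stayers to a change in their peers locally determines the group effect, unless the function has a special form that we treat separately. Second, a mover has the same type in both of her groups, which aligns the measurement of types across groups. Third, symmetry among peers transfers the movers' scale to the stayers.

The resulting condition is that someone moves between two groups that are not simply trading members with each other. One job-to-job move suffices if the vacancy is filled from outside the sample. A swap does not: it identifies the linear model, but cannot distinguish spillovers driven by the best members from spillovers driven by the worst.

Our main result assumes a symmetric, invertible, analytic function and shocks that are independent of the heterogeneity. It needs no completeness or large-support condition and no rank condition on the unobservables. A further result replaces analyticity by continuity under additional injectivity and support conditions. Relative to Miraldo, Propper and Rose, we assume more about the shocks and we do not cover general networks.

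### 1.1. Related Literature

Panel models of peer effects in unobserved heterogeneity are developed by Mas and Moretti (2009), Arcidiacono et al. (2012) and Cornelissen et al. (2017). Miraldo, Propper and Rose (2021) study identification with correlated effects, and Hong, Sakamoto and Sølvsten (2026) study estimation under heteroskedasticity. These papers specify the peer effect parametrically. Hoxby and Weingarth (2005) and Graham, Imbens and Ridder (2010) consider nonlinear peer effects with observed types. Herkenhoff et al. (2018) estimate a structural model of coworker interactions.

The closest nonparametric analysis is Bonhomme (2021), who identifies team production with finitely many latent types. He needs only team output, whereas we use individual outcomes. His model excludes team effects, and he notes the importance of adding them. Bonhomme, Lamadon and Manresa (2019) and Crippa (2026) identify worker-firm complementarities from cycles of movers, in models without peer effects. To our knowledge, ours is the first nonparametric result with continuous latent peer types, correlated effects and unrestricted sorting. Our condition plays the role that connectedness plays in the model of Abowd, Kramarz and Margolis (1999).

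We remove the shocks by a known argument (Kotlarski, 1967; Evdokimov and White, 2012). The idea of applying it to units whose circumstances do not change follows Evdokimov (2010). Our contribution concerns the problem that remains afterwards.

Section 2 sets out the model, Section 3 gives the results and two examples, and Section 4 concludes. The Appendix contains the proofs.

### 1.2. Notation

The $n\times1$ vector of ones is $\iota$. A function of a scalar is applied to a vector entry by entry. Analytic means real analytic, a box is a product of open intervals, and densities are with respect to Lebesgue measure. A function is *free of* a variable if it does not depend on it.

## 2. Model

There are two periods, $N$ individuals and $M$ groups. Each group has $n\ge2$ members in each period. The members of group $g$ in period $t$ form the *cell* $(g,t)$. Each individual belongs to at least one cell, and to at most one per period.

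A *stayer* of $g$ belongs to both of its cells. Its other members are its *movers*, who are *leavers* in period 1 and *entrants* in period 2. In the other period a mover may be in another group or outside the sample. We require that every group has a stayer and that some group is *static*, meaning that it has no movers. Section 3.1 discusses other panels.

The outcome of member $i$ of cell $(g,t)$ is
$$y_{it}=f\big(\alpha_i,(\alpha_j)_{j\in(g,t),\,j\ne i},\gamma_g\big)+\epsilon_{it},$$
where $\alpha_i\in\mathbb R$ is her type, $\gamma_g\in\mathbb R$ is the correlated effect, and $f$ is symmetric in the peers' types. Stacking over the cell gives
$$\mathbf y_{gt}=F(\alpha_{gt},\gamma_g)+\epsilon_{gt}. \tag{2.1}$$
We call $F:\mathbb R^n\times\mathbb R\to\mathbb R^n$ the *technology*. It is symmetric in the sense that permuting the entries of $\alpha$ permutes those of $F(\alpha,\gamma)$ in the same way.

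As in Miraldo, Propper and Rose, we condition on the mobility pattern and treat the joint distribution of outcomes as known. The vector $\theta\in\mathbb R^{N+M}$ collects all types and correlated effects.

**Assumption 1.** $F$ is analytic, and

1. for every $\gamma$, the map $\alpha\mapsto F(\alpha,\gamma)$ is a diffeomorphism of $\mathbb R^n$, with inverse $A(\cdot,\gamma)$;
2. for every $\alpha$, the map $\gamma\mapsto\iota'F(\alpha,\gamma)$ is a diffeomorphism of $\mathbb R$.

**Assumption 2.** $\theta$ has a density.

**Assumption 3.** Outcomes have finite means. The vectors $\epsilon_{gt}$ are independent of one another and of $\theta$. Their unknown distribution depends only on $t$, is exchangeable with mean zero, and has a characteristic function with no zeros.

Assumption 1 holds in the linear-in-means model $F_i=\alpha_i+\rho\bar\alpha+\gamma$ if $\rho\ne-1$. It holds for
$$F_i(\alpha,\gamma)=\alpha_i+\sum_{j=1}^nh(\alpha_j)+\gamma \tag{2.2}$$
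if $h$ is analytic and nondecreasing. It also holds for $F=\alpha+\gamma\iota+P(\alpha,\gamma)$ if $P$ is symmetric and analytic with $\sup\|D_\alpha P\|<1$ and $\sup|\partial_\gamma P_i|<1$. The influence of one individual on another may thus depend on both of their types, on the other members and on the group.

Assumption 2 lets sorting and mobility depend on the heterogeneity in an unknown way. Assumption 3 is our version of exogenous mobility. It permits transitory shocks common to a cell.

Unobservables have no natural scale. A *relabelling* from $F$ to $\tilde F$ is a pair $(\phi,\kappa)$ of diffeomorphisms of $\mathbb R$ such that
$$\tilde F(\phi(\alpha),\kappa(\gamma))=F(\alpha,\gamma)\quad\text{for all }(\alpha,\gamma). \tag{2.3}$$
No data can distinguish technologies related in this way. Relabelling preserves quantities such as $(\partial F_i/\partial\alpha_j)/(\partial F_j/\partial\alpha_j)$, the gain to $i$ per unit gain to $j$ when $j$'s type changes.

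Two special cases are important. The technology is *additive* if $F(\alpha,\gamma)=F(\alpha,0)+\gamma\iota$. It is *type-augmenting* if, for some function $e$,
$$F(\alpha,\gamma)=F\big(e(\alpha_1,\gamma),\dots,e(\alpha_n,\gamma),0\big). \tag{2.4}$$
In the latter case the group matters only by giving each member an effective type $e(\alpha_i,\gamma)$. The linear-in-means model is both. Model (2.2) is additive, but is type-augmenting only if $h$ is affine.

## 3. Identification

A *structure* consists of a technology, a distribution of $\theta$ and distributions of the shocks satisfying Assumptions 1–3. A feature is identified if it is shared by all structures that generate the observed distribution of outcomes.

Two groups are *adjacent* if someone moves between them. They form a *closed pair* if, in addition, every mover of either group moves between the two. A connected component of the adjacency graph is *informative* if it contains at least two groups and is not a closed pair. In particular, every component with three or more groups is informative.

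**Proposition 1.** *Let Assumptions 1–3 hold and let the mobility pattern have an informative component.*

*(a) If $F$ is not type-augmenting, it is identified up to relabelling.*

*(b) If $F$ is type-augmenting, then so is every observationally equivalent $\tilde F$, and $\tilde F(\phi(w),0)=F(w,0)$ for all $w\in\mathbb R^n$ and some diffeomorphism $\phi$ of $\mathbb R$.*

*(c) If the model is restricted to additive technologies, every $F$ is identified up to relabelling.*

In case (b), all interaction between members is described by $F(\cdot,0)$. The remaining function $e$ is a worker-firm model without peer effects, and we make no claim about it unless additivity is imposed. In every case, the data reveal whether peer effects are present.

For a list $S$ of $n$ individuals and a group $g$, let $\mathbf u_{S,g}=F(\alpha_S,\gamma_g)$. These are the outcomes, net of shocks, that would result from assigning $S$ to $g$.

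**Corollary 1.1.** *In cases (a) and (c), fix an informative component. The joint distribution of its observed outcomes and of all $\mathbf u_{S,g}$, with $S$ and $g$ in the component, is identified.*

Hence the distribution of the gain from any reassignment within the component is identified conditional on its observed outcomes. This includes reassignments that bring together individuals who have never met.

**Corollary 1.2.** *In cases (a) and (c), suppose that the identity is the only relabelling from $F$ to itself. Then the joint distribution of types and correlated effects over all informative components is identified, up to the same relabelling as $F$.*

The condition holds in (2.2) if $h$ is strictly convex or strictly concave. Indeed, differences within a cell force $\phi(a)=a+c$, and $h(a+c)-h(a)$ must then be constant, so $c=0$. Nonlinearity thus permits comparisons of types across components that no mover connects, which the linear model does not.

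The condition on mobility cannot be weakened.

**Proposition 2.** *Suppose that no component is informative. The technologies (2.2) with $h(a)=e^a$ and $\tilde h(a)=-e^{-a}$ are not relabellings of one another, but they belong to two observationally equivalent structures. If every group has at most one leaver, every structure with the first technology is observationally equivalent to one with the second.*

Under $h$, the spillover is most sensitive to the best member of the group, and under $\tilde h$ to the worst. These are smooth versions of the "shining light" and "bad apple" models discussed by Hoxby and Weingarth (2005). Combining Propositions 1(c) and 2 gives the following characterization.

**Corollary 2.1.** *In the additive model under Assumptions 1–3, the technology is identified up to relabelling at every structure if and only if the mobility pattern has an informative component.*

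Two examples give the intuition. Both use (2.2) and omit the shocks, whose distribution is learned from the static group.

**Example 1: One job-to-job move.** An individual of type $x$ moves from group 1 to group 2. A newcomer of type $x'$ takes her old place. In group 2 she replaces an individual of type $x''$, who leaves the sample. Comparing each mover's outcome with that of a stayer in the same cell reveals $p=x'-x$ and $q=x''-x$. The stayers' outcomes in the two groups change by
$$\Delta_1=h(x+p)-h(x),\qquad \Delta_2=h(x)-h(x+q).$$
Suppose that $h$ is strictly convex. Holding $p\neq0$ and $\Delta_1$ fixed then holds $x$ fixed, although $x$ is unobserved. Among such observations, plotting $-\Delta_2$ against $q$ traces the graph of $h$, with its origin moved to $(x,h(x))$. One group fixes the mover's type and the other reveals the technology.

**Example 2: A swap.** Now let the two groups exchange individuals of types $x$ and $x'$. Then $q=p$ and $\Delta_2=-\Delta_1$, so the second group repeats the information in the first. If $h(a)=\rho a/n$, we recover $\rho=n\Delta_1/p$. In general, however, replacing $h(a)$ by $-h(-a)$ and $(x,x')$ by $(-x',-x)$ changes neither $p$ nor $\Delta_1$. No number of swaps distinguishes a convex $h$ from its concave reflection.

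### 3.1. Longer Panels and Unequal Group Sizes

In a general panel, select two periods and the groups that have $n$ members in both and at least one stayer. Treat everyone in a discarded group as being outside the sample in that period. Assumption 2 is inherited by the selected unobservables. If the selection contains a static group and an informative component, and Assumptions 1 and 3 hold for it, Proposition 1 applies to the technology for size $n$. This argument treats each size separately, so the relabelling may differ between sizes.

### 3.2. Continuous Technologies

Analyticity lets Proposition 1 dispense with rank and support conditions. Where the density of $\theta$ vanishes, the technology is identified by analytic continuation. The following alternative uses no such extrapolation.

**Assumption 1′.** $F$ is continuous and satisfies parts 1 and 2 of Assumption 1 with homeomorphisms in place of diffeomorphisms. In addition,

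3. $\gamma\mapsto A_i(\mathbf u,\gamma)$ is injective for every $\mathbf u$ and $i$;
4. $(a,x,x',\gamma)\mapsto\big(F(a,x,\gamma),F(a,x',\gamma)\big)$ is injective on $\{x\ne x'\}$, where $a\in\mathbb R^{n-1}$.

These conditions hold in (2.2) for every increasing $h$ that is strictly convex or strictly concave. Part 4 follows from the argument in Example 1.

**Proposition 3.** *Consider the model defined by Assumptions 1′, 2 and 3, with a density of $\theta$ that is positive almost everywhere. If the mobility pattern contains the two groups of Example 1, then $F$ is identified up to relabelling by homeomorphisms.*

## 4. Conclusion

Under symmetry, invertibility, analyticity and independent shocks, two periods of data separate a nonparametric peer effect from additive correlated effects, whatever the density that governs sorting. The requirement is a move between two groups that are not a closed pair. The same data identify the consequences of reassigning individuals within their component. We have not studied estimation, which involves deconvolution and may converge slowly. General networks and mobility that responds to shocks also remain open.

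## Appendix

We use two standard facts. First, the inverse and implicit function theorems yield analytic solutions when the equations are analytic (Krantz and Parks, 2002). In particular, $A$ is jointly analytic.

Second, an analytic function on a connected open set either vanishes identically or has a zero set of measure zero (Mityagin, 2020). Hence an analytic identity that holds on a set of positive measure holds throughout the domain, and a product vanishes identically only if one of its factors does.

We index the entries of vectors associated with a cell by its members. Note that $A$ inherits the symmetry of $F$.

### Preliminary results

Let $\mathbf u_{gt}=F(\alpha_{gt},\gamma_g)$, and let $\mathbf u$ collect these vectors.

**Lemma 1.** *Under Assumption 3, the distribution of outcomes determines the distributions of the shocks and of $\mathbf u$.*

*Proof.* Let $\psi_t$ be the characteristic function of $\epsilon_{gt}$. For a static group, $\mathbf d=\mathbf y_{g1}-\mathbf y_{g2}=\epsilon_{g1}-\epsilon_{g2}$. By independence,
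$$\mathbb E[e^{\mathrm i\lambda'\mathbf d}]=\psi_1(\lambda)\psi_2(-\lambda)\neq0,\qquad \mathbb E[(\mathbf y_{g1}-\mathbb E\mathbf y_{g1})e^{\mathrm i\lambda'\mathbf d}]=-\mathrm i\nabla\psi_1(\lambda)\,\psi_2(-\lambda).$$
The ratio determines $\nabla\psi_1/\psi_1$, and hence $\psi_1$, because $\psi_1(0)=1$. The first equation then determines $\psi_2$. Dividing the characteristic function of all outcomes by that of all shocks gives the characteristic function of $\mathbf u$. ∎

Now take two observationally equivalent structures and mark the second by tildes. By Lemma 1 they imply the same distribution of $\mathbf u$. Draw $\mathbf u$ from it, and then draw $\theta$ and $\tilde\theta$ from their respective conditional distributions given $\mathbf u$. Each has its original distribution, and almost surely
$$F(\alpha_{gt},\gamma_g)=\tilde F(\tilde\alpha_{gt},\tilde\gamma_g)\quad\text{for every cell }(g,t). \tag{A.1}$$
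We use this coupling to prove Propositions 1 and 3.

Under Assumption 1, define $v=(D_\alpha F)^{-1}\partial_\gamma F$, which is analytic and has the same symmetry as $F$. Differentiating $F(A(\mathbf u,\gamma),\gamma)=\mathbf u$ gives
$$\partial_\gamma A(\mathbf u,\gamma)=-v(A(\mathbf u,\gamma),\gamma). \tag{A.2}$$
Write $v_{ij}=\partial v_i/\partial\alpha_j$.

**Lemma 2.** *No $v_i$ vanishes identically. If $F$ is not type-augmenting, no $v_{ij}$ with $i\ne j$ vanishes identically.*

*Proof.* Assumption 1.2 gives $v\ne0$, so the first claim follows by symmetry.

Suppose that $v_{ij}\equiv0$ for some $i\ne j$. By symmetry, $v_i(\alpha,\gamma)=b(\alpha_i,\gamma)$ for all $i$ and one analytic function $b$. Fix $(\alpha,\gamma)$. By (A.2), the functions $r\mapsto A_i(F(\alpha,\gamma),r)$ and $r\mapsto A_1(F(\alpha_i\iota,\gamma),r)$ both solve $z'(r)=-b(z(r),r)$ on $\mathbb R$ with $z(\gamma)=\alpha_i$. By uniqueness they agree at $r=0$. Hence (2.4) holds with $e(a,\gamma)=A_1(F(a\iota,\gamma),0)$. ∎

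The next lemma contains the main argument.

**Lemma 3.** *Suppose that both structures satisfy Assumptions 1 and 2, that (A.1) holds, and that $\tilde F$ is not type-augmenting. Fix an informative component. Almost surely there is a relabelling $(\phi,\kappa)$ from $F$ to $\tilde F$, possibly depending on the realization, such that $\tilde\alpha_i=\phi(\alpha_i)$ and $\tilde\gamma_g=\kappa(\gamma_g)$ for all individuals and groups in the component.*

*Proof.* Discard the other components. Let $\theta_g$ consist of $\gamma_g$ and the types of the members of $g$ in either period.

**Step 1: $\tilde\theta$ is piecewise an analytic function of $\theta$.** For each $g$, choose a stayer $s$ and define
$$H_g(\theta_g,r)=\tilde A_s(F(\alpha_{g1},\gamma_g),r)-\tilde A_s(F(\alpha_{g2},\gamma_g),r).$$
By (A.1) and (A.2), almost surely $H_g(\theta_g,\tilde\gamma_g)=0$ and
$$\partial_rH_g(\theta_g,\tilde\gamma_g)=\tilde v_s(\tilde\alpha_{g2},\tilde\gamma_g)-\tilde v_s(\tilde\alpha_{g1},\tilde\gamma_g).$$
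The right side is analytic in $\tilde\theta$. Its derivative in the type of an entrant $j$ is $\tilde v_{sj}$, so by Lemma 2 it does not vanish identically. Since $\tilde\theta$ has a density, it is nonzero almost surely. Likewise, almost surely,
$$\tilde v_i(\tilde\alpha_{gt},\tilde\gamma_g)\ne0,\qquad\tilde v_{ij}(\tilde\alpha_{gt},\tilde\gamma_g)\ne0 \tag{A.3}$$
for every cell and all distinct members $i,j$.

By the implicit function theorem, the set $\{H_g=0,\ \partial_rH_g\ne0\}$ is covered by countably many graphs of analytic functions on boxes. Choosing one graph for each group, we cover the probability space, up to a null set, by countably many events
$$\mathcal E=\{\theta\in U,\ \tilde\gamma_g=\tau_g(\theta_g)\text{ for all }g\},$$
where $U$ is a box and each $\tau_g$ is analytic. It suffices to prove the conclusion on each such event of positive probability. Fix one.

For each member $i$ of a cell $(g,t)$, define on $U$
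$$\beta_i(\theta)=\tilde A_i\big(F(\alpha_{gt},\gamma_g),\tau_g(\theta_g)\big). \tag{A.4}$$
Then $\beta_i(\theta)=\tilde\alpha_i$ almost surely on $\mathcal E$. If $i$ belongs to two cells, the two expressions (A.4) agree on a set of positive measure, because $\theta$ has a density. They therefore agree on $U$, so $\beta_i$ is well defined.

By (A.3), none of the functions $V_i^{gt}=\tilde v_i(\beta_{gt},\tau_g)$ and $V_{ij}^{gt}=\tilde v_{ij}(\beta_{gt},\tau_g)$, $i\neq j$, vanishes identically on $U$. We record two consequences of (A.4).

- **(P1)** If $i$ moves between $g$ and $g'$, then $\beta_i$ depends only on the types of individuals who move between $g$ and $g'$. This is because it is both a function of $\theta_g$ and a function of $\theta_{g'}$.
- **(P2)** If $i$ belongs to $(g,t)$ and $k$ does not, then
$$\frac{\partial\beta_i}{\partial\alpha_k}=-V_i^{gt}\,\frac{\partial\tau_g}{\partial\alpha_k}. \tag{A.5}$$
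Hence $\beta_i$ is free of $\alpha_k$ if and only if $\tau_g$ is.

**Step 2: Removing the movers from $\tau_g$.** *Let $O$ be a nonempty set of movers in a cell $(g,t)$. Suppose that $\tau_g$ is free of $\alpha_O$, and that so is $\beta_i$ for every $i\in(g,t)\setminus O$. Then $\tau_g$ is free of the types of all movers of $g$.*

Since $\tau_g$ is free of $\alpha_O$, the matrix $\partial\beta_{gt}/\partial\alpha_O$ consists of columns of the Jacobian of the diffeomorphism $\tilde A(F(\cdot,\gamma_g),r)$ at $r=\tau_g$. It therefore has full column rank. Its rows outside $O$ vanish, so the square matrix $B=\partial\beta_O/\partial\alpha_O$ is invertible throughout $U$.

Let $s$ be a stayer and $k$ a mover in the other cell of $g$. Differentiate (A.5), with $i=s$, in $\alpha_O$. Since $\beta_s$ and $\tau_g$ are free of $\alpha_O$, we obtain
$$0=\frac{\partial\tau_g}{\partial\alpha_k}\,\big(V^{gt}_{sj}\big)_{j\in O}\,B,$$
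where the middle factor is a row vector. As $B$ is invertible and $V_{sj}^{gt}\not\equiv0$, it follows that $\partial\tau_g/\partial\alpha_k\equiv0$.

Thus $\tau_g$ is free of $\alpha_{O'}$, where $O'$ is the set of all movers in the other cell. The remaining members of that cell are stayers, whose $\beta_i$ are free of $\alpha_{O'}$ by (P2). Repeating the argument with $O'$ shows that $\tau_g$ is also free of the types of all movers in $(g,t)$.

**Step 3: Constructing the relabelling.** *If $\tau_g$ is free of the types of all movers of $g$, there is a relabelling $(\phi,\kappa)$ such that, on $U$, $\tau_g=\kappa(\gamma_g)$ and $\beta_i=\phi(\alpha_i)$ for every member $i$ of $g$.*

Write $\gamma=\gamma_g$, let $a$ be the stayers' types, and let $d$ be the number of movers in each cell. Then $\tau_g=\tau(a,\gamma)$, with $(a,\gamma)$ in a box $W$. For $(a,\gamma)\in W$ and every $x\in\mathbb R^d$, define the analytic function
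$$\chi(a,x,\gamma)=\tilde A\big(F(a,x,\gamma),\tau(a,\gamma)\big).$$
Substituting the leavers' types for $x$ gives $\beta_{g1}$, and substituting the entrants' types gives $\beta_{g2}$. A stayer's entry is the same in both, so $\chi_s$ is free of $x$ for every stayer $s$.

Since $g$ is adjacent to another group, (P1) applies to one of its movers. If $m$ is her position, $\chi_m$ is free of $(a,\gamma)$. Both statements hold first on an open set and hence on all of $W\times\mathbb R^d$.

Symmetry of $F$ and $\tilde A$ implies that
$$\chi_m=\chi_s\quad\text{whenever }x_m=a_s. \tag{A.6}$$
The left side depends only on $x$ and the right side only on $(a,\gamma)$. Thus $\chi_m$ is free of the other entries of $x$ when $x_m$ lies in the interval over which $a_s$ ranges, and by analyticity for all $x_m$. Write $\chi_m=\phi(x_m)$, with $\phi$ analytic on $\mathbb R$.

Now (A.6) gives $\chi_s=\phi(a_s)$ for every stayer, and symmetry in $x$ gives $\chi_{m'}=\phi(x_{m'})$ for every mover's position $m'$. Hence, with $\alpha=(a,x)$,
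$$\tilde F(\phi(\alpha),\tau(a,\gamma))=F(\alpha,\gamma). \tag{A.7}$$

By Assumption 1.2, the equation
$$\iota'\tilde F(\phi(\alpha),r)=\iota'F(\alpha,\gamma) \tag{A.8}$$
has a unique solution $r=\kappa(\alpha,\gamma)$. It is analytic on $\mathbb R^{n+1}$ and invariant to permutations of $\alpha$. By (A.7) it equals $\tau(a,\gamma)$ on an open set. It is therefore free of $x_m$, and by permutation invariance it is free of all of $\alpha$.

So (2.3) holds on an open set, and hence everywhere. Finally, $\alpha\mapsto\phi(\alpha)=\tilde A(F(\alpha,\gamma),\kappa(\gamma))$ is a diffeomorphism of $\mathbb R^n$, so $\phi$ is a diffeomorphism of $\mathbb R$. So is $\kappa$, by (A.8) and Assumption 1.2.

**Step 4: Starting at one group.** Since the component is informative, it contains adjacent groups $g,g'$ such that some mover of $g$ does not move between them. Let $R$ be the set of individuals who do move between them.

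There are movers $m\in R$ and $j\notin R$ of $g$ who belong to different cells of $g$. Otherwise all movers of $g$ would lie in one cell, although each cell contains the same number. Let $(g,t)$ be the cell of $j$, and let $O$ be the set of its movers outside $R$.

By (P1), $\beta_i$ is free of $\alpha_O$ for every $i\in R$. Applying (P2) to $m$ in the other cell shows that $\tau_g$ is free of $\alpha_O$. Applying (P2) to the stayers in that cell shows that their $\beta_i$ are too. Steps 2 and 3 now give a relabelling $(\phi,\kappa)$ for $g$.

**Step 5: Extending to the component.** Suppose that the conclusion of Step 3 holds with $(\phi,\kappa)$ for some group, and that $m$ moves between this group and $g''$. Let $O$ be the set of all movers in the cell of $g''$ that does not contain $m$.

Since $\beta_m=\phi(\alpha_m)$ is free of $\alpha_O$, (P2) shows that $\tau_{g''}$ and the $\beta_i$ of the stayers of $g''$ are free of $\alpha_O$. Steps 2 and 3 give a relabelling $(\phi'',\kappa'')$ for $g''$. We have $\phi''(\alpha_m)=\phi(\alpha_m)$ on an interval, so $\phi''=\phi$. Then $\kappa''=\kappa$ by (A.8). By connectedness, one relabelling applies to the whole component. ∎

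### Proof of Proposition 1

If either technology is not type-augmenting, apply Lemma 3, exchanging the two structures if necessary. The inverse of a relabelling is a relabelling, so this proves (a).

Now let $F$ be type-augmenting. Then $e(\alpha_i,\gamma)=A_i(F(\alpha,\gamma),0)$, so $e$ is analytic and $e(\cdot,\gamma)$ is a diffeomorphism of $\mathbb R$.

Any relabelling $\tilde F$ of $F$ is also type-augmenting. Indeed, with $k_r=e(\phi^{-1}(\cdot),\kappa^{-1}(r))$,
$$\tilde F(\alpha,r)=F(k_r(\alpha),0)=\tilde F\big(k_0^{-1}(k_r(\alpha)),0\big).$$
Together with (a), this shows that every observationally equivalent $\tilde F$ is type-augmenting.

Let $\chi=\tilde A(F(\cdot,0),0)$, a symmetric analytic diffeomorphism of $\mathbb R^n$. Write $w_{gt}=e(\alpha_{gt},\gamma_g)$ and $\tilde w_{gt}=\tilde e(\tilde\alpha_{gt},\tilde\gamma_g)$. By (A.1), $\tilde w_{gt}=\chi(w_{gt})$. Take a group with movers and one of its stayers $s$. Almost surely,
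$$\chi_s(w_{g1})=\tilde e(\tilde\alpha_s,\tilde\gamma_g)=\chi_s(w_{g2}).$$
The effective types of the distinct members of $g$ have a joint density, since $(\alpha,\gamma)\mapsto(e(\alpha,\gamma),\gamma)$ is a diffeomorphism. The equality $\chi_s(w_{g1})=\chi_s(w_{g2})$ therefore holds for all values of these effective types. So $\chi_s$ is free of the movers' entries. By symmetry, $\chi_i(w)=\phi(w_i)$ for all $i$ and one diffeomorphism $\phi$. This proves (b).

For (c), it remains to consider two technologies that are additive and type-augmenting. By symmetry, $F(\cdot,0)$ and its inverse preserve the line $\mathbb R\iota$, so $a\mapsto F_1(a\iota,0)$ is a diffeomorphism. We may thus relabel types in each structure so that
$$F(a\iota,0)=\tilde F(a\iota,0)=a\iota.$$
This preserves additivity. Evaluating (2.4) at $\alpha=a\iota$ gives $e(a,\gamma)=\tilde e(a,\gamma)=a+\gamma$. Evaluating (b) at $w=a\iota$ shows that $\phi$ is the identity. Hence $\tilde F=F$. ∎

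### Proof of Corollaries 1.1 and 1.2

The conclusion of Lemma 3 also holds in the last case above. There $\tilde w_{gt}=w_{gt}$, so $\tilde\alpha_i-\alpha_i=\gamma_g-\tilde\gamma_g$ for every member $i$ of every group $g$. By connectedness, these differences equal one random number $c$ throughout a component. Since $F(\alpha,\gamma)=F(\alpha+\gamma\iota,0)$, the maps $a\mapsto a+c$ and $\gamma\mapsto\gamma-c$ form a relabelling from $F$ to itself.

Thus in cases (a) and (c), $\tilde\theta$ is almost surely a relabelling of $\theta$ on each informative component. By (2.3), $\tilde{\mathbf u}_{S,g}=\mathbf u_{S,g}$ for all $S$ and $g$ in that component. Observed outcomes are obtained by adding independent shocks to some of these vectors, and the distribution of the shocks is identified. This proves Corollary 1.1.

Under the hypothesis of Corollary 1.2, the relabelling from $F$ to $\tilde F$ is unique. It is therefore the same for almost all realizations and all informative components. ∎

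### Proof of Proposition 2

A relabelling between the two technologies must preserve outcome differences within a cell, so $\phi(a)=a+c$. Then (2.3) requires $\sum_j(e^{\alpha_j}+e^{-\alpha_j-c})$ to be constant in $\alpha$, which is false.

Every component is a single group or a closed pair. We construct $\tilde\theta$ one component at a time. For a static group, set $\ell=0$. Otherwise, choose a group in the component, with leavers $L$ and entrants $E$, and define
$$D(\alpha)=\sum_{j\in E}h(\alpha_j)-\sum_{j\in L}h(\alpha_j).$$
Define $\tilde D$ in the same way using $\tilde h$. Restrict $\alpha$ to the open set on which all entrants have higher types than all leavers, or all have lower types. There $D$ and $\tilde D$ are nonzero and have the same sign. Set $\ell(\alpha)=\log(\tilde D(\alpha)/D(\alpha))$.

For all individuals and groups in the component, let
$$\tilde\alpha_i=\alpha_i+\ell,\qquad\tilde\gamma_g=\gamma_g-\ell+\sum_{j\in(g,1)}\big(h(\alpha_j)-\tilde h(\tilde\alpha_j)\big).$$
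Then (A.1) holds in period 1 by construction. It holds in period 2 because the sum in (2.2) changes by the same amount in both structures. This amount is $\tilde D(\tilde\alpha)=e^{-\ell}\tilde D(\alpha)=D(\alpha)$ in the chosen group, its negative in the other group of a closed pair, and zero in a static group.

In a component with movers, adding $c$ to every type lowers $\ell$ by $2c$. Hence $\ell(\tilde\alpha)=-\ell(\alpha)$, and $\alpha\mapsto\tilde\alpha$ is an analytic involution. It follows that $\theta\mapsto\tilde\theta$ is a diffeomorphism of the stated open set.

Any density of $\theta$ on this set under which outcomes have finite means therefore yields a density of $\tilde\theta$. With the same shocks, the two structures generate the same outcomes. If every group has at most one leaver, the open set has full measure, which gives the last claim. ∎

### Proof of Proposition 3

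Use the coupling (A.1). By invariance of domain, $(\alpha,\gamma)\mapsto(\tilde F(\alpha,\gamma),\gamma)$ and $(\alpha,\gamma)\mapsto(\alpha,\iota'\tilde F(\alpha,\gamma))$ are homeomorphisms of $\mathbb R^{n+1}$. In particular, $\tilde A$ is continuous. We also use the fact that a continuous injection on an open subset of Euclidean space has a Borel inverse on its image.

Let group 1 of Example 1 have stayers' types $a$, leaver's type $x$, entrant's type $x'$ and correlated effect $\gamma$. By part 4 of Assumption 1′, almost surely $\tilde\theta_1$ is a Borel function of $\theta_1$ and $\tilde\theta_2$ is a Borel function of $\theta_2$. The type $\tilde x$ is an entry of both, while $\theta_1$ and $\theta_2$ have only $x$ in common. Since the density is positive, Fubini's theorem gives $\tilde x=\phi(x)$ almost surely for some Borel $\phi$.

By part 3, $\tilde x$ and $F(a,x,\gamma)$ determine $\tilde\gamma$ and then $\tilde a$. Hence $(\tilde a,\tilde\gamma)=\sigma(a,x,\gamma)$ almost surely for a Borel function $\sigma$.

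For almost every $(a,x,\gamma)$, the stayers' entries of $\tilde A(F(a,x',\gamma),\tilde\gamma)$ equal $\tilde a$ for almost every $x'$, and by continuity for every $x'$. So the distinct vectors $F(a,0,\gamma)$ and $F(a,1,\gamma)$ both have the form $\tilde F(\tilde a,\cdot,\tilde\gamma)$. By part 4 they determine $(\tilde a,\tilde\gamma)$. Thus $\sigma$ is free of $x$ outside a null set, and we write $\tilde\gamma=\tau(a,\gamma)$.

For almost every $(a,\gamma)$ we now have
$$\tilde A\big(F(a,x,\gamma),\tau(a,\gamma)\big)=\big(\tilde a(a,\gamma),\phi(x)\big)$$
for almost every $x$. The left side is continuous in $x$, so we may take $\phi$ continuous, and the equality then holds for every $x$. Setting $x=a_s$ and using symmetry gives $\tilde a_s=\phi(a_s)$. Hence (A.7) holds for almost every $(a,\gamma)$ and every $x$.

The solution $\kappa(\alpha,\gamma)$ of (A.8) is continuous and invariant to permutations of $\alpha$. By (A.7) and continuity it is free of $x$, and therefore of $\alpha$. So (2.3) holds on a dense set, and by continuity everywhere. Parts 1 and 2 then imply that $\phi$ and $\kappa$ are homeomorphisms. ∎
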